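# Three Circles Suffice to Realize Every Regular Event, and Two Do Not

Claude

*Autonomous unpublished manuscript*

A finite net of threshold neurons retains the remote past only by means of its circles, and it may be asked how many of these it needs. It is shown that, if the initial state may be prescribed and the number of neurons is not limited, every net can be reproduced, with no change of timing, by a net with exactly three circles. These are all excitatory and pass through one neuron. Three is the least such number: nets with at most two circles in each strongly connected part realize exactly the solvable regular events, and those with at most one realize exactly the quasi-aperiodic ones. With four circles and a fixed number of afferents, m(log m)^{O(1)} neurons realize any event of m states, with a lag obeying the same bound. Some such events on two afferents need Ω(m log m) neurons in every net with at most four circles.

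**1. Introduction.** The principal theorem of McCulloch and Pitts (1943) provides, for each logical description of a suitable kind, a net that behaves as described. Descriptions that refer to a bounded past need no circles. For the others the authors admitted circles without limit. They proposed to measure the resulting complexity by the *order* of the net, the least number of neurons whose removal destroys every circle. Kleene (1956) gave the theorem its accepted form: the realizable events are the regular ones, which are those accepted by finite automata.

Later work has made the realizing net more economical. Alon, Dewdney and Ott (1991), Indyk (1995), and Horne and Hush (1996) reduced the number of neurons for an automaton of m states to O(√m), with no restriction on circles. Friedman (1966) showed that a sequential machine needs only one fed-back binary signal, which in the present terms means order one (see also Brzozowski, 1967). His is the result closest to ours. A single signal, however, may return along arbitrarily many paths, and each path makes a circle. The same is true of the single neuron with many delayed inputs by which Magen, Joshi and Vardi (2026) simulate circuits. We know of no earlier bound on the number of circles that is independent of the event.

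Nets with simple circles have been studied mostly for their limitations. Knorozova and Ronca (2024) showed that the regular events realized by cascades of self-exciting neurons are the star-free ones. The behavior of one circle, or of two that meet, in the absence of input is surveyed by Demongeot et al. (2022). Hansen, Miltersen and Vinay (2006) placed cylindrical circuits of constant width in ACC⁰ by a solvability argument. Our Lemma 1 is a form of that argument.

Our main result, Theorem 3, is that three circles serve for every net. By Theorem 2, two do not. The construction stores impulses on a delay line, as the early serial computers did, and operates on them under the direction of a net without circles. The difficulty is that no circle is left over for a clock. The directing net must take its timing from the input, which it does by the marker method of Krieger (1982). When the input is periodic it is compelled to be periodic too. The three lengths must therefore be so chosen that the circles can count repetitions under directions of *every* period. That is the content of Lemmas 4 and 5.

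The nets so obtained are enormous. We show finally that a fourth circle brings the size down to m^{1+o(1)} for a fixed number of afferents, and that with four circles this exponent cannot in general be lowered.

**2. The Theory: Nets with at Most Two Circles in a Part.** We work under the following assumptions.

(i) A net consists of finitely many neurons, of which p are *afferents* and the rest *inner*. At each moment t = 0, 1, … neuron i has an action Nᵢ(t) ∈ {0,1}.

(ii) The actions of the afferents form an arbitrary *letter* x(t) ∈ {0,1}ᵖ. A new letter arrives at every moment.

(iii) The actions of the inner neurons form the *state*. The state at time 0 is prescribed.

(iv) Each inner neuron has fixed real weights and a fixed threshold, and

Nᵢ(t+1) = 1 if and only if Σⱼ wᵢⱼNⱼ(t) ≥ θᵢ.  (1)

A neuron is *strict* if its threshold is a positive integer and each weight is either a nonnegative integer or so negative as to veto firing. This is the law of McCulloch and Pitts. Our negative results hold for all neurons obeying (1). The nets that we construct for events are strict.

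Call j a *predecessor* of i if wᵢⱼ ≠ 0. A *circle* is a cyclic sequence of one or more distinct neurons, each a predecessor of the next. A *part* is a strongly connected component of the inner neurons. A *relay* repeats the action of its sole predecessor one moment later.

Write x[s,t) for the word x(s)…x(t−1). An *event* is a set of words. A net *realizes* it, with *lag* λ ≥ 0, if some inner neuron fires at t+λ exactly when x[0,t) belongs to it. Any constant lag is allowed unless one is named. One net *reproduces* another with the same afferents if each neuron of the second has a counterpart in the first that fires at the same moments on every input.

The *monoid* of an automaton consists of the maps of its states induced by words. That of a regular event is the monoid of its minimal automaton. The event is *solvable* if every group contained in this monoid is solvable. It is *quasi-aperiodic* if, for some k ≥ 1, the maps induced by words of length divisible by k include no nontrivial group.

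Our problems are to determine what can be realized with a given number of circles in each part, and to find the least total number with which everything can be realized.

We need three devices. First, take any Boolean function of the actions of given neurons over a bounded interval, and suppose it false when they are all silent. A strict net without circles computes it two moments after the end of the interval, by chains of relays, a layer of conjunctions and a disjunction. This is essentially Theorems 2 and 3 of McCulloch and Pitts.

Second, a *clock* is a circle of L relays carrying one impulse. It supplies every signal of period L, including the constant signal 1, and so removes the proviso about silence.

Third, let K ≥ 2 and c ≥ K+3. The *loop* consists of a *hub* h₀, a chain of relays h₁, …, h_{c−2} leading from it, and four more neurons. All its excitatory weights are 1.

- The neuron g has threshold 1. It is excited by h_{c−2} and vetoed by an outside *control*.
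- The neurons g_A and g_B have threshold 2. They are excited by h_{c−4} and h_{c−K−3} respectively, and each by a control of its own.
- The neuron g′ has threshold 2. It is excited by g_A, g_B and two more controls.
- The hub has threshold 1 and is excited by g and g′.

There are exactly three circles, of lengths c, c−1 and c−K. Let y be the action of the hub, and put A = y(t−c+1) and B = y(t−c+K). When the controls are silent, y(t) = y(t−c), and we call this *hold*. By firing suitable controls at t−3 and t−2, we may instead make y(t) equal to any of

A, B, A∧B, A∨B, 0, 1.

These seven choices are the *instructions*. It is convenient to picture a ring of c *cells*, cell j containing the latest y(t) with t ≡ j (mod c). The cells are rewritten in turn, and at the turn of cell j the values A and B are the contents of cells j+1 and j+K.

We begin with the limitations.

LEMMA 1. *Let n ≥ 2 binary cells form a ring. Let an operation replace one content zᵢ by f(zᵢ₋₁, zᵢ), where f is monotone and possibly constant. Suppose that every member of a group H of permutations of a set X ⊆ {0,1}ⁿ is induced by a sequence of operations. Then H is abelian.*

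We may suppose that X has more than one element. We first remove the constant operations. At any stage of a sequence inducing a member of H, call a cell *live* if its content varies with the starting point in X. The set J of live cells is the same at the beginning and at the end, and does not depend on the member. For z ∈ X, form z̃ by giving each cell outside J the content of the nearest preceding cell of J. The map z ↦ z̃ is injective.

Replace each operation whose result is not live by one that does nothing. If an operation has a live result and only one live argument, monotonicity makes the result equal to that argument, so replace f by the corresponding projection. Started from z̃, the new sequence gives every live cell its former content at every stage. Finish by copying into the cells outside J. We may thus replace X by {z̃} and suppose that every f has f(0,0) = 0 and f(1,1) = 1.

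Let Rise(z) be the set of i with zᵢ₋₁ = 0 and zᵢ = 1. For an operation at i, let ψ send i to i+1 and fix the other places if f(0,1) = 0, and let ψ be the identity otherwise. Inspection of the four values of (zᵢ₋₁, zᵢ) shows that the new set of rises is contained in ψ(Rise(z)). Composing these maps, we obtain for each h ∈ H a map ψ_h with Rise(hz) ⊆ ψ_h(Rise(z)). Since h has finite order, the number of rises cannot fall, and so equality holds on X.

Hence ψ_h permutes the union V of the sets Rise(z), z ∈ X. It also lifts to a nondecreasing map of the integers that commutes with translation by n. It therefore rotates V in its cyclic order, and rotations commute. The same reasoning applies to the places where 1 is followed by 0. A nonconstant z is determined by these two sets of places, and a constant z is fixed by every operation. So H is abelian. ∎

LEMMA 2. *Regard a part Z as an automaton whose letters are the patterns of action of all other neurons. Let H be a group of permutations of a set X of its states, each induced by a word. If Z has no circle, H is trivial. If Z has at most two circles, H is solvable. If Z has just one circle, of length a, no word of length divisible by 2a induces a member of H other than the identity.*

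Without a circle, Z is one neuron, whose state after a nonempty word does not depend on its state before. So H is trivial.

Otherwise Z, being strongly connected, can be built from a circle by successively adding paths, possibly closed, whose ends lie on what is already built. Each addition creates a new circle and raises the excess of edges over vertices by one. Thus, if Z has k circles and neuron i has dᵢ predecessors in Z,

Σᵢ (dᵢ − 1) ≤ k − 1.  (2)

With two circles, of lengths a ≥ b, exactly one neuron has two predecessors in Z. Call it the *junction*. With one circle, choose any neuron as junction and put b = a. Tracing predecessors from any neuron leads to the junction in fewer than a steps. By (1), each neuron is monotone or antitone in each predecessor, according to the sign of the weight. So the action y of the junction satisfies

y(t) = f_t( y(t−a) ⊕ ε, y(t−b) ⊕ ε′ ).  (3)

Here ε and ε′ are the parities of the numbers of negative weights on the circles, and f_t is a monotone function fixed by the last a letters. With one circle the second argument is absent.

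Let H₀ be the subgroup of members induced by words of length divisible by 2a. It contains every commutator, since the commutator of the members induced by u and v is induced by uvu^{j−1}v^{j−1} with j = 2a|H|. We show that H₀ is abelian, and trivial if there is only one circle.

We may suppose H nontrivial. Then some nonempty word e, of length divisible by 2a, induces the identity on X. For ξ ∈ X let Y(ξ) consist of the last a values of y when e is read from ξ. These values and e determine the final state, which is ξ, so Y is injective. Let u induce h ∈ H₀ and have length divisible by 2a. Reading eue shows that Y(ξ) is carried to Y(hξ) by a sequence of steps (3). The sequence does not depend on ξ, and its length is divisible by 2a.

If a = b, each coordinate of Y is acted on separately by a map of {0,1} into itself. This map permutes the values taken by that coordinate on Y(X), so H₀ is abelian. With one circle the map is monotone, the number of negations being even, so H₀ is trivial.

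If a > b, put z(t,η) = y(t) ⊕ η. Take as cells the 2a elements of the group (ℤ × ℤ/2)/⟨(a,ε)⟩. At time t, a cell contains z(t′,η), where (t′,η) is its unique representative with t−a < t′ ≤ t. Step (3) rewrites the cells (t,0) and (t,1), using f_t for the first and its dual, which is also monotone, for the second. The arguments are the cell itself and the cell obtained from it by subtracting (b,ε′). The latter is not rewritten at this step, since 0 < b < a.

The cosets of ⟨(b,ε′)⟩ are therefore independent rings of the kind in Lemma 1. The correspondence between cells and coordinates of Y recurs every 2a steps. So H₀ acts on the projection of Y(X) to each ring as an abelian group, and is itself abelian. ∎

We pass from parts to nets. Number the parts so that each has predecessors only in itself, in earlier parts and among the afferents. Let G be a group of permutations, induced by words, of a set X of states of the net. Let Gⱼ consist of the members that leave the first j parts unchanged in every state of X.

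Fix a state of the first j−1 parts. A member of Gⱼ₋₁ permutes the states of part j that accompany it in X. It does so by a word, in the sense of Lemma 2, of the same length as the input word. We obtain a homomorphism, with kernel Gⱼ, from Gⱼ₋₁ into a product of groups of the kind in Lemma 2. Consequently

*Gⱼ is solvable if every part after the j-th has at most two circles.*  (4)

Likewise, suppose that each part has at most one circle, and let k be twice the product of their lengths. Then G is trivial if its members are induced by words of length divisible by k.

THEOREM 1. *An event is realizable by a net with at most one circle in each part if and only if it is regular and quasi-aperiodic.*

THEOREM 2. *An event is realizable by a net with at most two circles in each part if and only if it is regular and solvable.*

A net realizing an event with lag λ is an automaton accepting it, a state being accepting if the realizing neuron fires after λ further silent letters. The monoid of the event is thus an image of that of the net, word for word. A group in the image of a finite monoid is the image of a group in that monoid, and a group of maps acts faithfully by permutations on the range of its identity. The preceding remarks therefore prove both conditions necessary.

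For sufficiency we use the theorem of Krohn and Rhodes (1965). An automaton whose monoid contains only solvable groups is a homomorphic image of a subautomaton of a cascade of flip-flops and cyclic counters. If the groups are trivial, flip-flops suffice. In a cascade, the command to each stage is a function of the present letter and the present states of the earlier stages. A flip-flop is commanded to set, reset or keep its bit, and a counter is given a number to add.

In constructions with a clock we imagine the net running at negative times as well. It then receives a blank letter that acts as the identity, signalled by an added neuron that is silent from time 0 on. The state reached at time 0 is taken as the initial state.

Suppose that the states of the earlier stages are available with a fixed lag. Then so are the commands to the next stage, by means of a clock and a net without circles. A flip-flop is a self-exciting neuron with one exciting and one vetoing control.

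For a counter modulo n we may assume n ≥ 3, since counting modulo 4 serves for counting modulo 2. Take the loop with c = n+1 and omit g_B, which leaves two circles. Keep a single 1 among the cells 1, …, n. The instruction A, applied to the cells 0, 1, …, n in turn, moves this 1 by one place cyclically. A clock divides time into blocks of nc moments. In each block, make as many such turns as the sum, modulo n, of the commands in the preceding block, and hold otherwise. The count is then determined, with a fixed lag, by the clock, the recent commands and the recent action of the hub.

No stage acts on an earlier one or on a clock, so each part has at most two circles. This proves Theorem 2.

For Theorem 1, apply the cascade of flip-flops to the automaton whose letters are words of length k. A clock presents one such word every k moments, and a blank at other times. The intermediate states follow from the last k letters. ∎

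Theorem 1 completes Theorem 10 of McCulloch and Pitts, which gives a sufficient condition for realization by nets of this kind. Its events are also the regular events of the class AC⁰ (Barrington et al., 1992).

As an example of Theorem 2, let one afferent move a token among five places. Silence applies the cycle (1 2 3 4 5), and an impulse applies the exchange (1 2). Consider the event that the token is back in place 1, where it began. Its monoid is the symmetric group on five places, which is not solvable. No net with two circles realizes it, whatever the size, weights, initial state and lag.

**3. The Theory: Nets with Three Circles.** We first see what the loop can be made to compute. Put Y(t) = (y(t−c), …, y(t−1)), and number its *positions* 1, …, c.

Call a map F of {0,1}ᶜ into itself *short* if it is computed by a list of at most c−K *lines* of the following kind. The list begins with some distinct coordinates of the argument. Each later line is a constant, a copy of an earlier line, or the conjunction or disjunction of two earlier lines. Each coordinate of F is either 0 or a line, and different coordinates use different lines.

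LEMMA 3. *There is D = O(c⁶) such that, for every short F and every T ≥ D, some sequence of T instructions always gives Y(t+T) = F(Y(t)). Changing the value of a constant line requires changing only one instruction.*

By holding until the desired cell comes round, we can apply any instruction to any cell within c moments. Call a cell *free* if it contains no line computed so far. A line can be moved from cell j+1 or j+K to a free cell j.

Moves of the first kind reach every placement of the lines that has the same cyclic order, in O(c²) moves. To see this, lift the present and the desired placements to increasing periodic sequences of integers, with each target below its line and within O(c) of it. If a line has not reached its target and is blocked, then the line blocking it has not reached its target either. The ring is not full, so some unfinished line can move.

To exchange two cyclically consecutive lines, put them in cells 1 and K, put the others in cells K+1, …, c−1, and move from K to 0. Thus every placement can be reached in O(c⁴) moves.

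To compute a new line, bring its arguments to cells 1 and K, leave cell 0 free, and write the line there. At the end, move the required lines to the cells that will correspond to their positions at time t+T. Write 0 in all other cells, and hold for the remaining time. ∎

We next prepare for periodic input. Fix an integer E ≥ 1, and put C = 6E(1+E²)³.

LEMMA 4. *Let Λ be a sublattice of ℤ² of index n, in which every nonzero vector has length greater than C. Let ω: Λ → ℤ/E be a homomorphism. Then some primitive vector (i,j) of Λ satisfies i ≥ 0, j ≥ 0, i+j ≤ n and ω(i,j) = 0.*

Let v be a shortest nonzero vector of Λ, and complete it to a basis v, v′. Minkowski's theorem gives |v|² ≤ 2n. Represent ω(v) and ω(v′) by integers between 1 and E, and divide these by their greatest common divisor. This yields coprime integers α₀, β₀ with 1 ≤ β₀ ≤ E and ω(α₀v + β₀v′) = 0.

Put M = 1 + Eβ₀ and β = β₀M³. Consider the vectors αv + βv′ for which

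α ≡ α₀ (mod Eβ₀),  α ≡ 1 (mod M).

They are primitive and lie in the kernel of ω. They lie on a line parallel to v, at distance ρ = βn/|v| from the origin. Since M² ≥ 4E, their spacing is

Eβ₀M|v| ≤ β|v|/4 ≤ ρ/2.

The directions of lines through the origin that lie in the closed first and third quadrants form an interval of angle π/2. Remove those within π/12 of the direction of v. An interval of angle at least π/6 remains. It cuts from our line a segment of length at least πρ/6 > ρ/2, which lies within ρ/sin(π/12) < 4ρ of the origin.

This segment contains one of our vectors. After a change of sign if necessary, that vector is (i,j) with i, j ≥ 0, and

i + j < 6ρ = 6β₀M³n/|v| ≤ Cn/|v| < n. ∎

For the rest of this section the lengths of the circles are fixed by

K = 6C² + 1,  c = E·(K²)!.  (5)

LEMMA 5. *For every r ≥ 1 there are a sequence μ_r of r instructions, a positive multiple W of E, and distinct positions π_h (h ∈ ℤ/W), such that μ_r always carries the content of position π_h to position π_{h+1}. The sequence μ₁ is hold.*

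Call a set of integers a *track* if it is unbounded in both directions and its consecutive differences lie in {c, c−1, c−K}. It suffices to find a track P and a positive multiple W of E such that

P + Wr = P, and P, P−r, …, P−(W−1)r are disjoint.  (6)

Indeed, at each time on one of these tracks, copy y from the preceding time on the same track. At other times, hold. These instructions have period r, and we let μ_r be those at the times 0, …, r−1. Let π_h be the position in Y(0) of the last negative element of P−hr. Its content passes to the last element of P−hr below r. That element exceeds by r the last negative element of P−(h+1)r, and so has position π_{h+1} in Y(r).

If r < K², take P = cℤ and W = c/r. By (5), E divides W.

Let r ≥ K². We claim that some two of the three lengths, d and d′, admit no relation id + jd′ ≡ 0 (mod r) with (i,j) ≠ (0,0) and |i|, |j| ≤ C.

Suppose otherwise. Then there are three nonzero integer vectors, with entries bounded by C, whose scalar products with (c, c−1, c−K) are divisible by r. The first vanishes in the first coordinate, the second in the second, and the third in the third. They cannot all be parallel, so choose two independent ones, v and v′, with coordinate sums s and s′. Put u = v if s = 0, and u = s′v − sv′ otherwise.

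Then u is nonzero, has coordinate sum zero, and has entries bounded by 6C² = K−1. Its scalar product with (c, c−1, c−K) is −u₂ − Ku₃. This is divisible by r. It is nonzero, since |u₂| < K and u₂, u₃ are not both zero. But its absolute value is at most K²−1 < r. This contradiction proves the claim.

Apply Lemma 4 to Λ = {(i,j) : r divides id + jd′}, with ω(i,j) the residue of (id + jd′)/r. For the resulting vector (i,j), put W = (id + jd′)/r.

Let φ(z) = jz₁ − iz₂. Walk from the origin of ℤ², adding (1,0) when φ < i and (0,1) otherwise. Then φ remains in [0, i+j), and increases by j modulo i+j at each step. After i+j steps φ is zero, so the walk is at (i,j).

The i+j points before this one are distinct modulo Λ. For suppose that two of them differ by z ∈ Λ. Then φ(z), being a determinant of two vectors of Λ, is divisible by the index n. Since |φ(z)| < i+j ≤ n, it is zero. So z is an integer multiple of the primitive vector (i,j). This is impossible, because the coordinate sum of z lies strictly between 0 and i+j in absolute value.

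Map the walk to the integers by z ↦ dz₁ + d′z₂, and extend it with period Wr. We obtain a track whose elements in one period are distinct modulo r. This gives (6). ∎

Now take an automaton with states 1, …, m, and let q(t) be its state after x[0,t). Put E = (2m+2)!, take K and c from (5), and take D ≥ 2 from Lemma 3. Introduce a *start neuron*, an inner neuron without predecessors that fires at time 0 only. Let x̂(t) be x(t) together with its action. We regard x̂ as silent at negative times.

LEMMA 6. *There are a number R and, for each input, an instruction for each t ∈ ℤ, with the following properties. The instruction is hold for t < −c. If y vanishes for t < −c and obeys the instructions, then:*

*(a) the instruction at t is a fixed function of x̂ on [t−R, t+R], and is hold when x̂ is silent there;*

*(b) for t ≥ 0, the state q(t) is a fixed function of x̂ and y on [t−R, t+R], and y is not identically zero there.*

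*Marks.* Following Krieger, list the words of length 2D that have no period less than D. First mark the time 0. Then, taking the listed words in order, mark every t ≥ 0 at which the current word begins, unless a mark made at an earlier stage lies at distance less than D. Two occurrences of a listed word are at least D apart, and hence so are any two marks. By induction over the finitely many stages, whether t is marked depends only on x̂ within a bounded distance of t.

Let s < s′ be consecutive marks, where s′ = ∞ if s is the last. Call the gap between them *long* if s′−s ≥ (m+4)D. In a long gap, each window x[t, t+2D) with s+D ≤ t ≤ s′−D has a period less than D, for otherwise t would have been marked.

A word with periods r and r′ and length at least r+r′ has period gcd(r,r′) (Fine and Wilf, 1965). Applied to the overlap of consecutive windows, this shows that all these windows have the same least period r < D. Their factors of length r are the r distinct rotations of one word. Let w be the lexicographically first of them. Call t ∈ [s+D, s′−D] a *beat* if w begins at t. The beats are r apart, and the window at any time of this range shows r, w and the phase of the beats.

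Let t₀ be the first beat not less than s+(m+1)D. If s′ is finite, let t₁ be the last beat. Then

t₀ < s+(m+2)D ≤ s′−2D < t₁ ≤ s′−D.

*Instructions.* We arrange that at each mark s the vector Y(s) has a single 1, in position q(s). Constant instructions on [−c, 0) secure this for s = 0.

Across a gap that is not long, the required map sends each state to its image under x[s,s′). Each of its m coordinates is a disjunction of given ones, so 3m lines suffice. Use the instructions of Lemma 3.

A long gap is treated in three portions.

On [s, t₀), use Lemma 3 to compute q(t₀) from Y(s), and to put 1 in exactly those positions π_h for which h ≡ 0 or h ≡ q(t₀) (mod E). Here the π_h are those of Lemma 5 for the period r. At most 3m + (m+1)W/E ≤ 3m + c/2 lines are needed.

From t₀ to t₁, or forever if s′ = ∞, repeat μ_r. At the beat t₀+nr, the positions π₀, …, π_{E−1} then contain exactly two 1's. Their indices are n and n+q(t₀) modulo E. Since E > 2m, this unordered pair determines both q(t₀) and n modulo E.

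These in turn determine q(t₀+nr). For the input just before t₀ consists of m copies of w, so q(t₀) lies on a cycle of the map induced by w. The length of that cycle is at most m, and so divides E.

On [t₁, s′), use Lemma 3 again. For each residue n modulo E and each state q, form the conjunction of the positions π_n and π_{n+q}, with indices reduced to 0, …, E−1. Exactly one conjunction is true. Its pair (n,q), together with w and x[t₁,s′), determines q(s′). Disjunctions therefore give the required Y(s′), in at most E + m + 2mE lines.

By (5), all these numbers of lines are less than c−K. Every interval on which Lemma 3 was used has length at least D.

*Verification.* Choose once for all one sequence of instructions for each short map and each length. A gap that is not long, and the first and last portions of a long gap, have bounded length and adjoin a mark. Their limits and their instructions depend only on x̂ near that mark. At any other t ≥ 0, the instruction depends only on r and the phase of the beats, which x[t, t+2D) shows. The instructions on [−c, 0) are located by the start neuron.

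Suppose that R is large and x̂ is silent on [t−R, t+R]. Then either t < −c, or t is in the middle portion of a long gap with r = 1. In both cases the instruction is hold. This proves (a).

For (b), suppose first that a mark s ≤ t lies within (m+4)D of t. Then Y(s) and x[s,t) give q(t). Otherwise t lies in a long gap. The last beat t′ ≤ t is then not earlier than t₀ and is within 2D of t. In this case Y(t′), w and x[t′,t) give q(t). In either case the vector used is nonzero. ∎

We can now state the main result.

THEOREM 3. *Every regular event is realized, with lag 1, by a strict net with exactly three circles. Every net is reproduced by a net with exactly three circles, which is strict if the given net is. In both cases the circles are excitatory and pass through one neuron. Neither assertion holds with fewer than three circles.*

Apply Lemma 6 to an automaton for the event, or to the given net regarded as an automaton. Put Δ = R+5, where we may suppose R ≥ c. We make the hub of a loop fire at t+Δ exactly when y(t) = 1.

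The controls for this step must fire at t+Δ−3 and t+Δ−2. By (a), they are functions of x̂ on [t−R, t+R] that are false on silence. A strict net without circles, fed only by the afferents and the start neuron, therefore supplies them in time. All these inner neurons, other than the start neuron, are initially silent.

For t ≥ 1, consider the *record* of x̂ and of the hub during the 2R+Δ+1 moments before t. If it includes the starting impulse, it contains the whole input so far. Otherwise (b) applies at the time t−R−Δ−1, and the record also contains all the letters read since then. In both cases it determines q(t) and is not wholly silent.

For each record that can occur, add a conjunction, fed through relays and initially silent, that fires at t exactly when that record has occurred. Call these neurons, together with the start neuron, *detectors*. At each t ≥ 0 exactly one detector fires, and it identifies q(t). The disjunction of the detectors for accepting states realizes the event with lag 1.

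To reproduce an inner neuron i of a given net, add a neuron with the same threshold, initial action and afferent weights. From each detector for a state q, give it the weight Σⱼ wᵢⱼqⱼ, the sum being over inner neurons. It receives the same total as i at every moment, and so fires when i does. If i is strict, each of these weights is a nonnegative integer or may be replaced by a veto.

Nothing that is fed by the loop acts on the controls. Hence the only circles are the three of the loop. The example following Theorem 2 shows that two would not suffice. ∎

**4. The Theory: Nets with Four Circles.** The construction just given is effective, but its size is far from polynomial in m. A fourth circle may be used as a clock, and the size can then be determined to within logarithmic factors. Write Õ(m) for m(log m)^{O(1)}.

THEOREM 4. *Fix the number of afferents. Every event accepted by an automaton of m ≥ 2 states is realized, with lag Õ(m), by a strict net with four circles and Õ(m) neurons.*

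Put k = ⌈log₂ m⌉. The *table* of a map τ of the states consists of the mk bits of its values. Take a loop with K = 2 and c = 11k+2. In it, represent a state by a code of 2k bits, namely its k binary digits and their complements. Reserve 2k further positions as accumulators, initially zero.

For each state q in turn, apply the map that keeps the code and replaces each accumulator aⱼ by aⱼ ∨ (f_q ∧ b_{qj}). Here f_q is the conjunction of the k positions that are 1 in the code of q, and the constant b_{qj} is the j-th bit of the code of τ(q). This map has at most 11k lines. A last short map moves the accumulators into the place of the code and clears them.

By Lemma 3, τ is thus applied in exactly L moments, where L is the least power of two not less than (m+1)D. We have L = Õ(m). The instructions depend on τ only through 2mk constants at fixed places.

Add a clock of period L, which supplies the fixed instructions. Suppose that a table is presented once in every L moments. The clock can admit its bits and their complements into a chain of O(L) neurons, at such distances from the end that each emerges when its constant is wanted. It remains to compute the tables, and then the intermediate states, without further circles. We use three remarks.

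First, a circuit of s binary gates and depth d can be arranged in layers so as to accept a new argument at every moment. This takes O(sd) neurons and a lag O(d).

Second, two tables can be composed by a circuit of size Õ(m) and depth (log m)^{O(1)}. Sort the m entries of the second table together with the m requests made by the first, using the network of Batcher (1968). Pass each entry to the requests that follow it by repeated doubling, and sort back. A table can be applied to a single state within the same bounds.

Third, suppose that n bits are presented once in every T moments, where T divides L. They can be delayed by any d ≥ 3 moments with O((n/T+1)(T+d)) neurons. Divide them into groups of at most T, and give each group a chain of T+d neurons. Load the group into consecutive neurons under control of the clock, and read it farther along. Successive loads do not overlap.

We now follow the scheme of parallel prefix computation (Ladner and Fischer, 1980). The table of a single letter takes Õ(m) neurons. Suppose that the table of each block [i2ʲ, (i+1)2ʲ) is presented at a fixed lag after the block ends. Delay one copy by 2ʲ moments relative to another, and compose them. This gives the tables for blocks of twice the length, at a cost Õ(m). There are O(log m) levels. Hence Õ(m) neurons supply the tables for blocks of length L. The loop then presents q(t), for t divisible by L, with lag Õ(m).

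Suppose next that q(t) is presented at t+λ for every t divisible by 2^{j+1}, where 2^{j+1} ≤ L and λ = Õ(m). By relays we may ensure, once for all, that λ exceeds L plus the lags of the tables. Feed a fresh copy of the table-forming net with a suitably delayed input, so that it presents the table of [t, t+2ʲ) at t+λ. Apply this table to q(t). Delay the result by 2ʲ moments more than q(t), and merge the two streams by means of the clock.

This presents the state at all multiples of 2ʲ. The cost is Õ(m), and the lag grows by (log m)^{O(1)}. After O(log m) such steps we have every q(t), and a last circuit tests whether it is accepting. The net is started by the convention of Section 2. Its only circles are the clock and the three of the loop. ∎

THEOREM 5. *There is γ > 0 with the following property. For all large m, some event on two afferents is accepted by an automaton of m states, but is realized by no net with at most four circles and fewer than γm log m neurons, whatever the weights and the lag.*

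Name the letters 0, 1, 2, 3. Let σ₁, σ₂ generate the alternating group Alt(m), where m ≥ 7. Let the four letters act on m places as the identity, σ₁, σ₂ and (σ₁σ₂)⁻¹, products being read from left to right. The event is that the product fixes place 1. This automaton is minimal, and its monoid is Alt(m).

Suppose that a net with N neurons and at most four circles realizes the event. By Theorem 2 it has a part Z with three or four circles. Let U be the set of inner neurons outside Z from which Z can be reached. The set U is driven by the afferents alone, and contains at most one circle. Let a be the length of that circle, or 1 if there is none. Choose a multiple ℓ of 2a with 2N < ℓ ≤ 4N, and put

wᵢ = i0^{ℓ−1},  e = (w₁w₂w₃)²,  v₁ = w₁e,  v₂ = w₂e.

Then e acts on the places as the identity, and vᵢ as σᵢ.

*The state of U after 0^ℓ e vᵢ is the same as after 0^ℓ e.* This state is determined by the last N letters and the last N+1 actions of the neurons on the circle. So it suffices to compare those actions at equal distances from the ends of the two runs.

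Each such neuron obeys (3) without its second argument, and f_t is fixed by the last 2N letters. Within a block wⱼ, therefore, f_t depends only on j and the place in the block. Trace back in steps of a. If a constant f_t is met within the final e, the two actions agree. Otherwise the trace has crossed whole copies of w₁, w₂ and w₃. Since a divides ℓ, no block has a constant f_t in this residue class. In the longer run the action then equals its own value |vᵢ| moments earlier, because 2a divides |vᵢ|. That value is the action in the shorter run, and the assertion follows.

Let S be the set of states of the net that have this state on U. The words v₁ and v₂ map S into itself and generate a monoid M of maps of S. They act on the states of Z by two definite maps F₁ and F₂. Let φ be the resulting homomorphism of M onto the monoid generated by F₁ and F₂.

*Up to renaming of neurons, only 2^{O(N)} pairs (F₁,F₂) are possible.* The graph of Z is a circle with at most three added paths, which leaves N^{O(1)} possibilities. By (2), at most three of its neurons have more than one predecessor in Z, and none has more than four. Call these neurons junctions.

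While vᵢ is read, which takes at most 28N moments, each action of a junction is a Boolean function of at most four values. These are earlier actions of junctions or initial actions in Z, and the graph and the moment determine which. The final action of every other neuron of Z is a function of one such value. So O(N) bits describe F₁ and F₂.

*The assignment Fᵢ ↦ σᵢ extends to a homomorphism.* The states of S reached by the words 0^ℓ e u, with u a product of v₁ and v₂, correspond to all m states of the minimal automaton. Hence vᵢ ↦ σᵢ defines a homomorphism χ of M onto Alt(m).

Let f be an idempotent in the minimal ideal of M. Then G = fMf is a group, and χ(fuf) = χ(u) for all u ∈ M. The kernel of φ on G leaves U and Z unchanged in every state in the range of f. Number the parts of U first and Z next. By (4), that kernel is solvable. Its image under χ is a solvable normal subgroup of Alt(m), and so is trivial. Thus φ(u) = φ(u′) implies χ(fuf) = χ(fu′f), that is, χ(u) = χ(u′).

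It remains to count. By a theorem of Hall (1936), k generating pairs of a finite nonabelian simple group, no two related by an automorphism, together generate its k-th direct power. Suppose that k such pairs of Alt(m) arise from the same (F₁,F₂). Then Alt(m)ᵏ is an image of a monoid of maps of at most 2ᴺ points. That monoid has at most 2^{N2ᴺ} members, so k ≤ N2ᴺ.

Nets with at most N neurons and at most four circles therefore account for only 2^{O(N)} classes of generating pairs. The proportion of pairs in Alt(m) that generate it tends to 1 (Dixon, 1969), and Alt(m) has m! automorphisms. So there are at least m!/8 classes for large m. Some class therefore needs N = Ω(m log m). ∎

**5. Consequences.** The order of a net places no limit on its behavior once it reaches one, as Friedman's theorem already shows. The number of circles in a part does place limits, and they are now known exactly. With one circle to a part, a net can remember occurrences and keep time, but it cannot tell whether an afferent has fired an even number of times. With two it can count modulo any number, and can realize every solvable event. With three it can realize every regular event, and one such part is then enough for the whole net.

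In Theorem 3 the lengths of the circles depend only on the number of states. All that distinguishes one automaton from another of the same size lies in two nets without circles, one before the loop and one after it. The first never learns what the loop contains. Thus finding only three circles in a net excludes no regular behavior, unless something is also known about its size.

Circles beyond the third do affect the number of neurons. Without a limit on circles, about √m neurons suffice for m states over a fixed alphabet, under the timing conventions of Indyk and of Horne and Hush. With four circles, and any fixed number of afferents greater than one, the worst case is m^{1+o(1)}. We have not determined whether three circles permit a size polynomial in m, or whether any fixed number of circles permits an exponent below 1.

**LITERATURE**

Alon, N., A. K. Dewdney and T. J. Ott. 1991. Efficient simulation of finite automata by neural nets. *J. ACM* 38, 495–514.

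Barrington, D. A. M., K. Compton, H. Straubing and D. Thérien. 1992. Regular languages in NC¹. *J. Comput. System Sci.* 44, 478–499.

Batcher, K. E. 1968. Sorting networks and their applications. *Proc. AFIPS Spring Joint Computer Conf.*, 307–314.

Brzozowski, J. A. 1967. On single-loop realizations of sequential machines. *Information and Control* 10.

Demongeot, J., T. Melliti, M. Noual, D. Regnault and S. Sené. 2022. Boolean automata isolated cycles and tangential double-cycles dynamics. arXiv:2204.10686.

Dixon, J. D. 1969. The probability of generating the symmetric group. *Math. Z.* 110, 199–205.

Fine, N. J. and H. S. Wilf. 1965. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 109–114.

Friedman, A. D. 1966. Feedback in synchronous sequential switching circuits. *IEEE Trans. Electronic Computers* EC-15.

Hall, P. 1936. The Eulerian functions of a group. *Quart. J. Math.* 7, 134–151.

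Hansen, K. A., P. B. Miltersen and V. Vinay. 2006. Circuits on cylinders. *Computational Complexity* 15, 62–81.

Horne, B. G. and D. R. Hush. 1996. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks* 9, 243–252.

Indyk, P. 1995. Optimal simulation of automata by neural nets. *Proc. STACS 95*, 337–348.

Kleene, S. C. 1956. Representation of events in nerve nets and finite automata. In *Automata Studies*, 3–41. Princeton University Press.

Knorozova, N. A. and A. Ronca. 2024. On the expressivity of recurrent neural cascades. *Proc. AAAI*. arXiv:2312.09048.

Krieger, W. 1982. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2, 195–202.

Krohn, K. and J. Rhodes. 1965. Algebraic theory of machines, I. *Trans. Amer. Math. Soc.* 116, 450–464.

Ladner, R. E. and M. J. Fischer. 1980. Parallel prefix computation. *J. ACM* 27, 831–838.

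Magen, R., N. Joshi and G. Vardi. 2026. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 115–133.
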